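# Expressive completeness in ITL model checking: under homogeneity, a PSPACE fragment of HS expresses all of HS

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model checking for Halpern and Shoham's interval logic HS, over finite Kripke structures and under the homogeneity assumption, is EXPSPACE-hard. Cheaper procedures have been obtained by restricting the logic. We show that this can be done with no loss of expressive power. Every HS formula can be rewritten, effectively but not in polynomial time, into an equivalent *separated* formula, and model checking for separated formulas is PSPACE-complete. Moreover, with point-intervals admitted, the two-modality fragment $D\overline B$ defines exactly the bisimulation-invariant properties definable in HS, and it is PSPACE-complete too. Among the fragments over the modalities $A,B,\overline B,D,E$, exactly four are minimal with this expressive power, and the other three are EXPSPACE-hard. The proofs rest on a theorem about words: every star-free two-sided ideal is generated from finite languages by Boolean operations and the operation $L\mapsto\Sigma^*L\Sigma^*$.

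*Keywords*—Interval Temporal Logic; Model Checking; Expressive Completeness; Star-Free Languages

## I. INTRODUCTION

A specification language is judged by what it can say and by the cost of checking what it says. For point-based logics, Kamp's theorem [14] reconciles the two criteria: LTL has the power of first-order logic on computations, although its model checking problem is only PSPACE-complete. We prove a result of this kind for interval temporal logics (ITLs), whose formulas are evaluated on stretches of a computation.

The reference ITL is HS [12], which has a modality for each non-trivial Allen relation [1]. In [16], Molinari et al. interpreted HS on the finite paths of a finite Kripke structure. They assumed *homogeneity*: a letter holds on a path iff it holds at all its states. Their model checking algorithm is non-elementary, and the problem is EXPSPACE-hard already for the fragment $BE$ of prefixes and suffixes [3].

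In [17], Molinari, Montanari, and Peron looked for *well-behaved* fragments, whose cost is comparable to that of LTL. They proved coNP-completeness for the universal fragment of $A\overline ABE$ and PSPACE-completeness for $A\overline A\,\overline B\,\overline E$, and they illustrated the expressiveness of these fragments by examples. Bozzelli et al. later added $A\overline AB\overline B$ and $A\overline AE\overline E$ [3], several fragments inside the polynomial hierarchy [5], and the logic $D$ of sub-intervals [4]. For satisfiability over finite homogeneous models, $BD$ and $DE$ are PSPACE-complete [6], while $ABD$ and $BE$ are EXPSPACE-complete [7], [8]. These results do not tell how much of HS a well-behaved fragment can retain.

The closest work on expressiveness is [2]. There, Bozzelli et al. proved that HS, evaluated on computation trees, is equivalent to finitary CTL\*, and that HS on Kripke structures is strictly stronger. Their translation from finitary CTL\* defines star-free languages by nesting $\langle B\rangle$ and $\langle E\rangle$, which is exactly the combination known to be EXPSPACE-hard.

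In this paper, we show that such nesting is never necessary. We work with finite Kripke structures, homogeneity, and point-intervals, and we obtain three results.

- A syntactic fragment with PSPACE-complete model checking expresses every HS formula, path by path.
- The modalities $\langle D\rangle$ and $\langle\overline B\rangle$ alone define every bisimulation-invariant property that HS defines, again at PSPACE cost.
- Over the modalities $A,B,\overline B,D,E$, the fragment $D\overline B$ is the only minimal one with this power whose model checking problem is in PSPACE.

As with Kamp's theorem, the translations do not speed up the checking of an arbitrary formula. They show that a user who stays within the cheap fragment gives up no property.

Section II fixes the notation and Section III surveys the results. Section IV proves the theorem on words, and Section V derives expressive completeness from it. Section VI gives the model checking algorithm, and Section VII determines the minimal fragments.

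## II. PRELIMINARIES

### A. Kripke structures and the logic HS

*Definition 1:* A *finite Kripke structure* $\mathcal K=(\mathcal{AP},W,\delta,\mu,w_0)$ consists of finite sets $\mathcal{AP}$ of letters and $W$ of states, a left-total relation $\delta\subseteq W\times W$, a labelling $\mu:W\to2^{\mathcal{AP}}$, and an initial state $w_0$. A *track* is a nonempty finite path of $\mathcal K$.

We write $|\rho|$ for the number of states of a track $\rho$, and $\mathrm{fst}(\rho)$, $\mathrm{lst}(\rho)$ for its endpoints. The track is *initial* if $\mathrm{fst}(\rho)=w_0$. States are identified with tracks of length 1, called *points*.

HS formulas are built from $\top$ and the letters by Boolean connectives and modalities. A letter $p$ holds on $\rho$ iff it labels all states of $\rho$. A formula $\langle X\rangle\psi$ holds on $\rho$ iff $\psi$ holds on some track $\rho'$ as in the following table, where $\alpha,\beta$ are nonempty.

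| $X$ | Condition | $X$ | Condition |
|---|---|---|---|
| $A$ | $\mathrm{fst}(\rho')=\mathrm{lst}(\rho)$ | $\overline A$ | $\mathrm{lst}(\rho')=\mathrm{fst}(\rho)$ |
| $B$ | $\rho=\rho'\beta$ | $\overline B$ | $\rho'=\rho\beta$ |
| $E$ | $\rho=\alpha\rho'$ | $\overline E$ | $\rho'=\alpha\rho$ |
| $D$ | $\rho=\alpha\rho'\beta$ | | |

The other HS modalities are definable from these. This is the non-strict, state-based semantics of [2]. Fragments are named by their modalities.

We write $\mathcal K\models\psi$ if $\psi$ holds on all initial tracks; *model checking* is the problem of deciding this. The formula $\psi$ *defines* the class of finite structures $\mathcal K$ with $\mathcal K\models\psi$. Two formulas are *equivalent* if they agree on every track of every finite structure. *Finitary CTL\** is CTL\* with path quantifiers ranging over tracks [2].

We put $[X]\psi=\neg\langle X\rangle\neg\psi$ and $\langle X\rangle^{=}\psi=\psi\vee\langle X\rangle\psi$. The constant $\pi$ holds exactly on points; it is equivalent to $[B]\bot$ and to $[E]\bot$.

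A formula $len_n$, true on the tracks of length $n$, can be written in $B$, in $E$, and in $D\overline B$. Indeed, $\langle B\rangle^n\top$ and $\langle E\rangle^n\top$ say $|\rho|>n$. The formula $\langle D\rangle^k\top$ says $|\rho|\ge2k+1$, and by left-totality $[\overline B]\langle D\rangle^k\top$ says $|\rho|\ge2k$.

### B. Star-free languages

Alphabets are finite. For $L\subseteq\Sigma^*$, let ${\uparrow}L=\Sigma^*L\Sigma^*$. The language $L$ is an *ideal* if $L={\uparrow}L$, a *right ideal* if $L=L\Sigma^*$, and a *left ideal* if $L=\Sigma^*L$. A monoid morphism $h$ *recognizes* $L$ if $L=h^{-1}(h(L))$. We use three classical facts.

**(F1)** A language is star-free iff it is recognized by a morphism onto a finite aperiodic monoid, iff it is first-order definable, iff (up to the empty word) it is LTL-definable. The conversions are effective [20], [14], [9].

**(F2)** In a finite monoid $M$, write $x\le_{\mathcal R}y$, $x\le_{\mathcal L}y$, $x\le_{\mathcal J}y$ for $x\in yM$, $x\in My$, $x\in MyM$, respectively. Let $\mathcal R,\mathcal L,\mathcal J$ be the induced equivalences. If $x\,\mathcal J\,y$, then $x\le_{\mathcal R}y$ implies $x\,\mathcal R\,y$, and $x\le_{\mathcal L}y$ implies $x\,\mathcal L\,y$. If $M$ is aperiodic, then $x\,\mathcal R\,y$ and $x\,\mathcal L\,y$ together imply $x=y$ [19].

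**(F3)** Let $M$ be finite and aperiodic, and let $d\in M\setminus\{1\}$. The *local divisor* $dM\cap Md$, with product $xd\circ dy=xdy$ and identity $d$, is an aperiodic monoid with fewer elements than $M$ [9], [15].

## III. THE GENERAL PICTURE

The fragment that captures HS allows two groups of modalities, and it lets a formula pass from one group to the other only at points.

*Definition 2:* *Forward* formulas $f$ and *backward* formulas $g$ are given by

$$f::=\top\mid p\mid\pi\mid\neg f\mid f\wedge f\mid\langle D\rangle f\mid\langle E\rangle f\mid\langle\overline B\rangle f\mid\pi\wedge g,$$

$$g::=\top\mid p\mid\pi\mid\neg g\mid g\wedge g\mid\langle D\rangle g\mid\langle B\rangle g\mid\langle\overline E\rangle g\mid\pi\wedge f.$$

A formula is *separated* if it is a Boolean combination of forward and backward formulas.

The name is borrowed from Gabbay's separation theorem [11]. For instance, $\langle B\rangle[D]p\wedge\langle\overline B\rangle\langle D\rangle(\pi\wedge\langle\overline E\rangle q)$ is separated, whereas $\langle E\rangle[B]\langle E\rangle p$ is not. Every $D\overline B$ formula is forward.

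The modalities $\langle\overline A\rangle$ and $\langle\overline E\rangle$ can distinguish bisimilar structures, so a fragment that never looks into the past cannot match all of HS. We call a fragment *complete* if it defines every HS-definable class that is closed under bisimilarity of finite structures. Table I collects the results.

*Table I. Cost and expressive power under homogeneity.*

| Fragment | Model checking | Expressive power |
|---|---|---|
| separated formulas | PSPACE-complete (Thm. 4) | all of HS (Thm. 2) |
| $D\overline B$ | PSPACE-complete (Thm. 4) | complete (Thm. 3) |
| $ABD$ | EXPSPACE-hard (Thm. 5) | complete (Thm. 5) |
| $ABE$, $B\overline BE$ | EXPSPACE-hard [3] | complete (Thm. 5; cf. [2]) |
| $A\overline A\,\overline B\,\overline E$, $A\overline AB\overline B$, $A\overline AE\overline E$ | PSPACE-complete [17], [3] | not complete (Thm. 5) |
| $A\overline AB\overline B\,\overline E$, $A\overline AE\overline B\,\overline E$ | in EXPSPACE [18] | not complete (Thm. 5) |

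## IV. STAR-FREE IDEALS AND THE INFIX OPERATION

In this section, we determine what nested quantification over factors can say about a word. Expressions with an infix operator in place of concatenation were considered in [7] from the viewpoint of complexity. Boolean combinations of regular ideals were studied in [13].

*Definition 3:* $\mathsf{Inf}_0(\Sigma)$ is the class of finite and cofinite languages over $\Sigma$. The class $\mathsf{Inf}_{n+1}(\Sigma)$ is the Boolean closure of the languages $L$ and ${\uparrow}L$ with $L\in\mathsf{Inf}_n(\Sigma)$. Finally, $\mathsf{Inf}(\Sigma)=\bigcup_n\mathsf{Inf}_n(\Sigma)$.

We use the induction on monoids and alphabets of Wilke [21], in its local divisor form [9], [15]. That induction handles the first and the last block of a word separately. Here this is not possible, because a factor cannot tell whether it touches an end of the word. We will instead record the two boundary conditions as extra letters. Three lemmas prepare for this.

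*Lemma 1:* If $L\in\mathsf{Inf}_n(\Sigma)$, then $\Sigma L$ and $L\Sigma$ belong to $\mathsf{Inf}_n(\Sigma)$.

*Proof:* The map $L\mapsto\Sigma L$ preserves finiteness and unions. Moreover, $\Sigma(\Sigma^*\setminus L)=\Sigma^+\setminus\Sigma L$ and $\Sigma({\uparrow}L)={\uparrow}(\Sigma L)$. The claim follows by induction, and $L\Sigma$ is symmetric. ∎

*Lemma 2:* Suppose that $f:\Sigma^*\to\Gamma^*$ and $r\ge0$ satisfy the following conditions.

1. If $w'$ is a factor of $w$, then $f(w')$ is a factor of $f(w)$.
2. If $z$ is a factor of $f(w)$, then $f(w')\in\Gamma^{\le r}z\Gamma^{\le r}$ for some factor $w'$ of $w$.
3. $f^{-1}(z)\in\mathsf{Inf}(\Sigma)$ for every $z\in\Gamma^*$.

Then $f^{-1}(L)\in\mathsf{Inf}(\Sigma)$ for every $L\in\mathsf{Inf}(\Gamma)$.

*Proof:* We prove the claim for $\mathsf{Inf}_n(\Gamma)$ by induction on $n$. Inverse images commute with Boolean operations, so condition 3 settles $n=0$. Conditions 1 and 2 give
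$$f^{-1}({\uparrow}L)={\uparrow}f^{-1}(\Gamma^{\le r}L\Gamma^{\le r}).$$
If $L\in\mathsf{Inf}_n(\Gamma)$, then $\Gamma^{\le r}L\Gamma^{\le r}\in\mathsf{Inf}_n(\Gamma)$ by Lemma 1, and the inductive hypothesis applies. ∎

*Lemma 3:* Let $X\subseteq\Sigma$, and let $Z_k$ be the set of words with exactly $k$ occurrences of letters of $X$. Then $Z_k\in\mathsf{Inf}(\Sigma)$. Moreover, if $P\subseteq Z_k$ and ${\uparrow}P\in\mathsf{Inf}(\Sigma)$, then $Z_iPZ_j\in\mathsf{Inf}(\Sigma)$ for all $i,j\ge0$.

*Proof:* Let $N_k=\bigcup_{i\ge k}Z_i$, so that $N_0=\Sigma^*$ and $N_1={\uparrow}X$. For $k\ge1$,
$$(\Sigma N_k\cap N_k\Sigma)\setminus\Sigma N_k\Sigma=XZ_{k-1}X,$$
and applying $\uparrow$ gives $N_{k+1}$. By Lemma 1, all $N_k$, and hence all $Z_k$, are in $\mathsf{Inf}(\Sigma)$.

For the second claim, start from $Z_0PZ_0={\uparrow}P\cap Z_k$. If $Q=Z_iPZ_j$ and $n=i+k+j+1$, then
$$Z_iPZ_{j+1}={\uparrow}(Q\Sigma\cap Z_n)\cap Z_n,\qquad Z_{i+1}PZ_j={\uparrow}(\Sigma Q\cap Z_n)\cap Z_n.$$
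Induction on $i+j$ concludes the proof. ∎

*Lemma 4:* Let $\Delta\subseteq\Sigma$, and let $h:\Delta^*\to M$ be a morphism into a finite aperiodic monoid. For all $m\in M$ and $s,t\in\Sigma$, we have ${\uparrow}(s\,h^{-1}(m)\,t)\in\mathsf{Inf}(\Sigma)$.

*Proof:* We use lexicographic induction on $(|M|,|\Delta|)$, for all $\Sigma$ at once.

*Base case.* Suppose that $h$ maps every letter of $\Delta$ to 1. Only $m=1$ needs an argument. Let $Y=\Delta\setminus\{s,t\}$ and $X=\Sigma\setminus Y$. A shortest factor in $s\Delta^*t$ lies in $sY^*t$. Thus the language equals ${\uparrow}(Z_0sZ_1\cap Z_1tZ_0)$, and Lemma 3 applies.

*Inductive step.* Choose $c\in\Delta$ with $d=h(c)\ne1$. Let $Y=\Delta\setminus\{c\}$ and $X=\Sigma\setminus Y$. For $n\in M$, put
$$U_n=h^{-1}(n)\cap Y^*,\qquad V_n=h^{-1}(n)\cap c(Y^*c)^*.$$
The inductive hypothesis for the alphabet $Y$ gives
$${\uparrow}(aU_nb)\in\mathsf{Inf}(\Sigma)\quad\text{for all }a,b\in\Sigma,\ n\in M.\tag{1}$$
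The language $h^{-1}(m)$ is the union of $U_m$ and of the sets $U_{m_0}V_{m'}U_{m_1}$ with $m_0m'm_1=m$ and $m'\in M':=dM\cap Md$. It therefore suffices to fix $m_0,m',m_1$ and to treat
$$I={\uparrow}(s\,U_{m_0}V_{m'}U_{m_1}\,t).$$

*The coding.* Write $w\in\Sigma^*$ as $u_0x_1u_1\cdots x_ku_k$, with $x_i\in X$ and $u_i\in Y^*$. We say that an index $i$ is

- *opening* if $s\in Y$, $x_i=c$, and $u_{i-1}\in Y^*sU_{m_0}$;
- *closing* if $t\in Y$, $x_i=c$, and $u_i\in U_{m_1}tY^*$.

Over the alphabet $\Gamma=\{S,T\}\cup(X\times M\times X)$, define
$$f(w)=e_1g_1e_2\cdots g_{k-1}e_k.$$
Here $g_i=(x_i,h(u_i),x_{i+1})$, and $e_i\in\{\varepsilon,S,T,ST\}$ contains $S$ iff $i$ is opening and $T$ iff $i$ is closing. If $k=0$, then $f(w)=\varepsilon$.

We check the conditions of Lemma 2 with $r=2$. Let $w'$ be a factor of $w$ whose letters from $X$ are $x_i,\dots,x_j$. Then $f(w')$ is $e_ig_i\cdots g_{j-1}e_j$, except that the $S$ of $e_i$ and the $T$ of $e_j$ may be missing. This gives condition 1.

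Nothing is missing when $w'=u_{i-1}x_i\cdots x_ju_j$. Every nonempty factor of $f(w)$ extends to some $e_ig_i\cdots g_{j-1}e_j$ by at most two letters on each side, and the empty factor is $f(\varepsilon)$. This gives condition 2.

For condition 3, note that $f^{-1}(z)\subseteq Z_0\cup\dots\cup Z_{|z|+1}$. On each $Z_k$, the value of $f$ is determined by membership in finitely many languages $Z_iPZ_j$, where $P$ is one of
$$xU_nx'\ \ (x,x'\in X,\ n\in M),\qquad sU_{m_0}c\ \ (\text{if }s\in Y),\qquad cU_{m_1}t\ \ (\text{if }t\in Y).$$
These languages $Z_iPZ_j$ are in $\mathsf{Inf}(\Sigma)$ by (1) and Lemma 3.

*The smaller instance.* Let $\Delta'=\{S,T\}\cup(\{c\}\times M\times\{c\})$. Define a morphism $h':\Delta'^*\to(M',\circ)$ by $h'(S)=h'(T)=d$ and $h'(c,n,c)=dnd$. If $i\le j$ and $x_i=\dots=x_j=c$, then
$$h'(g_i\cdots g_{j-1})=h(x_iu_i\cdots u_{j-1}x_j).\tag{2}$$
Let $s'=S$ if $s\in Y$, and $s'=(s,m_0,c)$ otherwise. Let $t'=T$ if $t\in Y$, and $t'=(c,m_1,t)$ otherwise.

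The letter $x_i$ is a $c$ immediately preceded by a word of $sU_{m_0}$ iff $s'$ occurs in $e_i$ or as $g_{i-1}$. Likewise, $x_j$ is a $c$ immediately followed by a word of $U_{m_1}t$ iff $t'$ occurs in $e_j$ or as $g_j$. In all four cases, this occurrence of $s'$ strictly precedes this occurrence of $t'$ iff $i\le j$. The letters between them are then $g_i,\dots,g_{j-1}$, interspersed with letters $S$ and $T$. They all lie in $\Delta'$ iff $x_i=\dots=x_j=c$. Since $d$ is the identity of $M'$, (2) yields
$$I=f^{-1}\big({\uparrow}(s'\,h'^{-1}(m')\,t')\big).$$
By (F3) and the inductive hypothesis, the argument of $f^{-1}$ is in $\mathsf{Inf}(\Gamma)$. Lemma 2 gives $I\in\mathsf{Inf}(\Sigma)$. ∎

*Theorem 1:* $\mathsf{Inf}(\Sigma)$ is exactly the class of Boolean combinations of star-free ideals over $\Sigma$.

*Proof:* Every language in $\mathsf{Inf}(\Sigma)$ is star-free, and $\{u\}={\uparrow}\{u\}\setminus{\uparrow}\Sigma^{|u|+1}$. This gives one inclusion. Conversely, let $I$ be an ideal recognized by $h:\Sigma^*\to M$, with $M$ finite and aperiodic. Then $I$ is the union of ${\uparrow}(I\cap\Sigma^{\le1})$ and of the languages ${\uparrow}(s\,h^{-1}(m)\,t)$ with $h(s)\,m\,h(t)\in h(I)$. Lemma 4 applies to the latter. ∎

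To locate a property at the beginning of a word, we test several prefixes. Given $H_1,\dots,H_n\in\mathsf{Inf}(\Sigma)$, with $n\ge1$ and $H_i\subseteq\Sigma^+$, the *chain language* $\mathrm{Ch}(H_1,\dots,H_n)$ consists of the words that have prefixes $w_1\in H_1,\dots,w_n\in H_n$ with $|w_1|<\dots<|w_n|$.

*Lemma 5:* Every star-free right ideal $I\subseteq\Sigma^+$ is a finite union of chain languages.

*Proof:* Let $h$ be a morphism onto a finite aperiodic monoid $M$ that recognizes $I$. For $m\in M$ and $a\in\Sigma$ with $mh(a)<_{\mathcal J}m$, put
$$H(m,a)=\{u: h(u)\,\mathcal J\,m\}\,\Sigma\ \cap\ {\uparrow}(h^{-1}(m)\,a).$$
The set in braces is a difference of star-free ideals, so $H(m,a)\in\mathsf{Inf}(\Sigma)$ by Theorem 1 and Lemma 1.

Let $ub\in H(m,a)$, with $b\in\Sigma$. Its factor $za$ with $h(z)=m$ cannot lie inside $u$, because $h(za)<_{\mathcal J}h(u)$. So $za$ is a suffix of $ub$, and (F2) gives
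$$b=a\quad\text{and}\quad h(u)\,\mathcal L\,m.\tag{3}$$

Given $w\in I$, list in increasing order its prefixes $u_1a_1,\dots,u_na_n$ with $h(u_ia_i)<_{\mathcal R}h(u_i)$. Put $m_i=h(u_i)$. Then $n<|M|$, $m_1\,\mathcal R\,1$, and $m_{i+1}\,\mathcal R\,m_ih(a_i)$. By (F2), $m_ih(a_i)<_{\mathcal J}m_i$. Since $h(I)$ is a union of $\mathcal R$-classes and does not contain 1, we have $n\ge1$ and $m_nh(a_n)\in h(I)$.

The language $C_w=\mathrm{Ch}(H(m_1,a_1),\dots,H(m_n,a_n))$ contains $w$, and only finitely many such languages arise. It remains to prove $C_w\subseteq I$.

Let $v_1b_1,\dots,v_nb_n$ be the prefixes witnessing that some word is in $C_w$. By (3), $b_i=a_i$ and $h(v_i)\,\mathcal L\,m_i$. We show $h(v_i)=m_i$ by induction on $i$. By (F2), it suffices to prove $h(v_i)\le_{\mathcal R}m_i$. For $i=1$, this follows from $m_1\,\mathcal R\,1$. For $i>1$, the word $v_i$ has the prefix $v_{i-1}a_{i-1}$, whose image $m_{i-1}h(a_{i-1})$ is $\mathcal R$-equivalent to $m_i$. Hence $v_na_n\in I$, and the whole word is in $I$. ∎

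## V. EXPRESSIVE COMPLETENESS

### A. From HS formulas to languages

We use an auxiliary point-based notation. *State formulas* are given by
$$\theta::=\top\mid p\mid\neg\theta\mid\theta\wedge\theta\mid\exists(\Phi,L)\mid\exists^-(\Phi,L),$$
where $\Phi$ is a finite set of state formulas and $L\subseteq(2^\Phi)^+$ is star-free. The word $\Phi(\rho)$ lists, for each state of $\rho$, the set of members of $\Phi$ true at that state. The formula $\exists(\Phi,L)$ holds at $v$ iff $\Phi(\rho)\in L$ for some track $\rho$ starting at $v$. The formula $\exists^-(\Phi,L)$ says the same of some track ending at $v$.

A state formula without $\exists^-$ is a *future* formula. Future formulas are invariant under bisimulation. By (F1), they have the same expressive power as the state formulas of finitary CTL\*.

*Lemma 6:* For every HS formula $\psi$, one can compute $\Phi$ and a star-free $L\subseteq(2^\Phi)^+$ such that $\psi$ holds on a track $\rho$ iff $\Phi(\rho)\in L$. If $\psi$ uses only $A,B,\overline B,D,E$, then $\Phi$ consists of future formulas.

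*Proof:* We proceed by induction. The set $\Phi$ can always be enlarged, by replacing $L$ with its inverse image under the projection of letters. Letters and Boolean connectives are thus immediate.

Let $(\Phi,L)$ describe $\psi$, and let $\Sigma=2^\Phi$. For $\langle B\rangle\psi$, $\langle E\rangle\psi$, and $\langle D\rangle\psi$, take $L\Sigma^+$, $\Sigma^+L$, and $\Sigma^+L\Sigma^+$. The formula $\langle A\rangle\psi$ says that the last state satisfies $\exists(\Phi,L)$.

For $\langle\overline B\rangle\psi$, let $h$ recognize $L$ with a finite aperiodic monoid, and add to $\Phi$ the formulas
$$\theta_m=\exists\big(\Phi,\ \Sigma\cdot\{y\in\Sigma^+: mh(y)\in h(L)\}\big).$$
Then $\langle\overline B\rangle\psi$ holds on $\rho$ iff $\mathrm{lst}(\rho)$ satisfies $\theta_m$ for $m=h(\Phi(\rho))$. This is a star-free condition. The cases $\overline A$ and $\overline E$ are symmetric and use $\exists^-$. ∎

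In particular,
$$\mathcal K\models\psi\iff w_0\text{ satisfies }\neg\exists(\Phi,(2^\Phi)^+\setminus L).\tag{4}$$

### B. From languages to HS formulas

A *colouring* is a family $\chi=(\chi_a)_{a\in\Sigma}$ of HS formulas such that every point of every structure satisfies exactly one $\chi_a$. The *word* of a track is the sequence of the colours of its states. For $X\in\{B,E,\overline B\}$, let $DX(\chi)$ be the set of formulas built from $\top$ and the $\chi_a$ by Boolean connectives, $\langle D\rangle$, and $\langle X\rangle$.

Each use of $\langle D\rangle$ loses a state at both ends of a track, so we work with margins. If $|\rho|>2k$, the *$k$-core* of $\rho$ is its word without the first $k$ and the last $k$ letters. Shorter tracks have no $k$-core. A formula *$k$-defines* $L$ if it holds exactly on the tracks that have a $k$-core in $L$. For example,
$$mid_k(a)=len_{2k+1}\wedge\langle D\rangle^k\chi_a$$
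$k$-defines $\{a\}$.

*Lemma 7:* Let $L\in\mathsf{Inf}(\Sigma)$. For all $k$ above a bound that depends only on $L$, every colouring $\chi$, and every $X\in\{B,E,\overline B\}$, some formula of $DX(\chi)$ $k$-defines $L$.

*Proof:* Suppose that $\psi$ $k$-defines $L$. Then $\langle D\rangle^k\top\wedge\neg\psi$ $k$-defines the complement of $L$. If $\varepsilon\notin L$, then $\langle D\rangle\psi$ $(k+1)$-defines ${\uparrow}L$. If $\varepsilon\in L$, then ${\uparrow}L=\Sigma^*$. Unions are handled by disjunction. It remains to $k$-define $\{u\}$ for $|u|=n\ge1$ and $k\ge n-1$. We use induction on $n$; the formula $mid_k$ settles $n=1$.

A word of length $n\ge2$ is determined by its last letter and its set of factors of length $n-1$. Indeed, let $u,u'$ agree on these data. If they have the same prefix of length $n-1$, they are equal. Otherwise that prefix of each is a suffix of the other. So $u_i=u'_{i+1}$ and $u'_i=u_{i+1}$ for all $i<n$, and downward induction from $u_n=u'_n$ again gives $u=u'$. Symmetrically, the first letter can replace the last.

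Now consider a track satisfying $len_{n+2k}$. A word $z$ of length $n-1$ is a factor of its $k$-core iff $\langle D\rangle\psi_z$ holds, where $\psi_z$ $(k-1)$-defines $\{z\}$. The core starts with $a$ iff $\langle B\rangle mid_k(a)$ holds. It ends with $a$ iff $\langle E\rangle mid_k(a)$ holds, and, by left-totality, iff $\langle\overline B\rangle mid_{n+k-1}(a)$ holds. For each $X$, a conjunction of such tests and their negations therefore $k$-defines $\{u\}$. ∎

The $k$-cores of the prefixes of a track are the nonempty prefixes of its $k$-core. Hence, if $\psi_i$ $k$-defines $H_i$ for each $i$, the formula
$$\langle B\rangle^{=}\big(\psi_n\wedge\langle B\rangle(\psi_{n-1}\wedge\cdots\wedge\langle B\rangle\psi_1)\big)\tag{5}$$
$k$-defines $\mathrm{Ch}(H_1,\dots,H_n)$.

*Lemma 8:* Let $L\subseteq\Sigma^+$ be star-free and let $\chi$ be a colouring. Some Boolean combination of formulas of $DB(\chi)$ and of $DE(\chi)$ holds exactly on the tracks whose word is in $L$.

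*Proof:* Let $h:\Sigma^*\to M$ recognize $L$, with $M$ finite and aperiodic. By (F2), $h(y)$ is determined by the membership of $y$ in the right ideals $h^{-1}(mM)$ and the left ideals $h^{-1}(Mm)$. Those containing $\varepsilon$ equal $\Sigma^*$. Choose $k\ge1$ large. By Lemmas 5 and 7 and formula (5), the other right ideals are $k$-defined in $DB(\chi)$. Symmetrically, the other left ideals are $k$-defined in $DE(\chi)$.

Add the formulas $len_n$ for $n\le2k$, and $\langle B\rangle^=mid_j(a)$ and $\langle E\rangle^=mid_j(a)$ for $j<k$ and $a\in\Sigma$. If $|\rho|>2k$, the truth values of all these formulas determine the first $k$ colours, the last $k$ colours, and the image of the $k$-core under $h$. If $|\rho|\le2k$, they determine the whole word, since every position is the centre of a prefix or of a suffix. In both cases they determine membership in $L$. ∎

A *point definition* of a property of states is an HS formula that holds on a point iff the point has the property.

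*Lemma 9:* Let $L\subseteq\Sigma^+$ be star-free and let $\chi$ be a colouring.

(a) The property "some track starting here has its word in $L$" has a point definition in $D\overline B(\chi)$. It also has one of the form $\langle A\rangle\varphi$ with $\varphi\in DB(\chi)$.

(b) The property "some track ending here has its word in $L$" has a point definition built from $\chi$ with the modalities $D$, $B$, and $\overline E$.

*Proof:* (a) For $x\in\Sigma^*$, let $I_x=\{y\in\Sigma^+:xy\in L\Sigma^*\}$. These are finitely many star-free right ideals. Decompose them by Lemma 5, and choose $k\ge1$ so that Lemma 7 applies to all components of the chains. Note that $k$ depends only on $L$.

Call a track *good* if it has a $k$-core in $I_x$, where $x=x_0\cdots x_{k-1}$ lists its first $k$ colours. A good track has a prefix whose word is in $L$. Conversely, a track whose word is in $L$ becomes good when prolonged by $2k$ states, which left-totality allows. So we must say that a good track starts here.

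For a given $x$ and a chain of $I_x$, let $\psi_1,\dots,\psi_n\in D\overline B(\chi)$ $k$-define the components of the chain. The formula $\lambda_j=len_{j+1}\wedge\langle\overline B\rangle^=mid_j(x_j)$ says that the track has length $j+1$ and last colour $x_j$. The required point definition is the disjunction, over all $x\in\Sigma^k$ and all chains of $I_x$, of
$$\lambda_0\wedge\langle\overline B\rangle\Big(\lambda_1\wedge\cdots\langle\overline B\rangle\big(\lambda_{k-1}\wedge\langle\overline B\rangle(\psi_1\wedge\cdots\wedge\langle\overline B\rangle\psi_n)\big)\Big).\tag{6}$$
For the second form, goodness is expressed in $DB(\chi)$ by combining (5) with the formulas $\langle B\rangle mid_j(x_j)$, $j<k$.

(b) Mirror formula (6). Use $\langle\overline E\rangle$ for $\langle\overline B\rangle$, take the $\psi_i$ in $DB(\chi)$, and let $\lambda_j=len_{j+1}\wedge\langle B\rangle^=mid_0(x_j)$. The result implies the property. It is true whenever some witnessing track can be prolonged to the left by $2k$ states. Such a prolongation may not exist, so we call this formula the *approximation* for $L$.

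For finite languages no approximation is needed: the mirrored $\lambda_j$, nested by $\langle\overline E\rangle$, spell any given word backwards.

In general, let $h:\Sigma^*\to M$ recognize $L$, with $M$ finite and aperiodic. Over $\Sigma\times2^M$, consider the star-free language
$$L'=\{(a_1,P_1)\cdots(a_n,P_n): n\ge1,\ h(a_1\cdots a_n)\in P_1\}.$$
Let $k$ be the constant of the approximation for $L'$. It does not depend on the colouring. Refine the colour of each state $v$ by the set of those $m\in M$ for which there is a track $\alpha v$, with $|\alpha|=2k$, such that the word $x$ of $\alpha$ satisfies $h(x)m\in h(L)$. By the finite case, this colouring is definable with the allowed modalities.

A track whose refined word is in $L'$ extends to the left to a track whose word is in $L$. Conversely, take a track of length above $2k$ whose word is in $L$, and delete its first $2k$ states. What remains has its refined word in $L'$ and can be prolonged by $2k$ states. Hence it suffices to take the disjunction of the approximation for $L'$ and the point definition for $L\cap\Sigma^{\le2k}$. ∎

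*Theorem 2:* Under homogeneity, for every HS formula one can compute a separated formula that agrees with it on all tracks of all finite Kripke structures.

*Proof:* Call a formula *neutral* if it is both forward and backward. Letters are neutral, and so are $\pi\wedge f$ and $\pi\wedge g$ for forward $f$ and backward $g$. Neutral formulas are closed under Boolean connectives.

We show by induction that every state formula has a neutral point definition. Such definitions for the members of $\Phi$ yield a neutral colouring over $2^\Phi$. Lemma 9 then gives a forward point definition of $\exists(\Phi,L)$ and a backward one of $\exists^-(\Phi,L)$. Conjunction with $\pi$ makes them neutral.

Given $\psi$, take $(\Phi,L)$ from Lemma 6 and apply Lemma 8 to $L$ and the neutral colouring over $2^\Phi$. Formulas of $DE(\chi)$ are forward and those of $DB(\chi)$ are backward, so the result is separated. All the constructions are effective. ∎

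If $\psi$ is in $BE$, the set $\Phi$ of Lemma 6 consists of letters. Thus every $BE$ formula is equivalent to a Boolean combination of $BD$ formulas and $DE$ formulas.

### C. The fragment $D\overline B$

Past modalities can be eliminated on computation trees [2]. Our invariance hypothesis concerns finite structures only, so we need a finite substitute for the tree.

*Lemma 10:* For every state formula $\theta$ there is a future formula $\theta'$ with the following property. Each finite $\mathcal K$ is bisimilar to a finite $\mathcal K'$ whose initial state satisfies $\theta$ iff the initial state of $\mathcal K$ satisfies $\theta'$.

*Proof:* Let $\mathcal T$ be the unravelling of $\mathcal K$, whose nodes are the initial tracks. We first construct, independently of $\mathcal K$, a finite set $\Psi$ of future formulas and a star-free $L_\theta$ such that a node $\rho$ satisfies $\theta$ in $\mathcal T$ iff $\Psi(\rho)\in L_\theta$.

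Letters and Boolean connectives are immediate. For the quantifiers, take by induction one set $\Psi$ that serves all $\eta\in\Phi$, and let $\Sigma=2^\Psi$. For $w\in\Sigma^+$, let $\tau(w)$ be the word of the same length whose $i$-th letter is the set of $\eta\in\Phi$ such that $L_\eta$ contains the prefix of $w$ of length $i$. The letters of $\tau(w)$ are first-order definable in $w$.

For $\exists^-(\Phi,L)$, take the words $w$ such that $\tau(w)$ has a suffix in $L$. For $\exists(\Phi,L)$, consider the first-order definable language
$$H=\{w\#y: w\in\Sigma^+,\ y\in\Sigma^*,\text{ and the suffix of }\tau(wy)\text{ of length }|y|+1\text{ is in }L\}.$$
Let $h$ recognize $H$ with a finite aperiodic monoid. The node $\rho$ satisfies $\exists(\Phi,L)$ iff $\mathrm{lst}(\rho)$ satisfies
$$\exists\big(\Psi,\ \Sigma\cdot\{y\in\Sigma^*:mh(\#y)\in h(H)\}\big)$$
for $m=h(\Psi(\rho))$. Adding these future formulas to $\Psi$ completes the induction.

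Let $\theta'$ say that the set of members of $\Psi$ true at the current state, read as a one-letter word, is in $L_\theta$. Then $\theta'$ holds at $w_0$ iff $\theta$ holds at the root of $\mathcal T$.

To build $\mathcal K'$, let $\Psi$ serve all subformulas $\eta$ of $\theta$. Take a deterministic automaton that accepts each $L_\eta$ with a suitable set of final states. For an initial track $\rho$, let $\kappa(\rho)$ be the pair of $\mathrm{lst}(\rho)$ and the automaton state reached on $\Psi(\rho)$. The structure $\mathcal K'$ has the states $\kappa(\rho)$, labelled like $\mathrm{lst}(\rho)$, the transitions $\kappa(\rho)\to\kappa(\rho v)$, and the initial state $\kappa(w_0)$. It is finite and bisimilar to $\mathcal K$.

The tracks of $\mathcal K'$ starting at $\kappa(\rho)$ are the images of the tracks of $\mathcal T$ starting at $\rho$. Those ending at $\kappa(\rho)$ are the images of the tracks of $\mathcal T$ ending at nodes $\rho'$ with $\kappa(\rho')=\kappa(\rho)$. All such nodes agree on every $\eta$. By induction, $\eta$ holds at $\kappa(\rho)$ in $\mathcal K'$ iff it holds at $\rho$ in $\mathcal T$. ∎

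*Theorem 3:* Under homogeneity, the following are equivalent for a class $\mathcal C$ of finite Kripke structures over $\mathcal{AP}$:

1. $\mathcal C$ is definable in HS and closed under bisimilarity;
2. $\mathcal C$ is definable in finitary CTL\*;
3. $\mathcal C$ is definable in $D\overline B$.

*Proof:* ($1\Rightarrow2$) By (4), $\mathcal C$ is defined by a state formula $\theta$ evaluated at the initial state. In Lemma 10, $\mathcal K\in\mathcal C$ iff $\mathcal K'\in\mathcal C$. So the future formula $\theta'$ also defines $\mathcal C$.

($2\Rightarrow3$) By induction and Lemma 9(a), every future formula has a point definition $\varphi$ in $D\overline B$. Take $len_1\to\varphi$.

($3\Rightarrow1$) By Lemma 6 and (4), $\mathcal C$ is defined by a future formula. ∎

By [2], $D\overline B$ therefore also has exactly the power of full HS under the computation-tree semantics.

## VI. PSPACE-COMPLETENESS

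We first treat a formula $f$ of $DE\overline B$, possibly containing $\pi$, with $n$ distinct subformulas. We summarize tracks by a variant of the descriptors of [16]. To bound their size, we use the monotonicity of sub-interval formulas, as in [4], [6]. Left-totality is not used, so everything applies symmetrically to $DB\overline E$.

The *rank* of a subformula is its nesting depth of $\langle D\rangle$ and $\langle E\rangle$. A *flag* is a subformula of the form $p$, $\pi$, or $\langle D\rangle\psi$. Let $F_k(\rho)$ be the set of flags of rank at most $k$ that hold on $\rho$. The *$k$-descriptor* $d_k(\rho)$ is defined by
$$d_0(\rho)=(\mathrm{lst}(\rho),F_0(\rho)),$$
$$d_{k+1}(\rho)=\big(d_k(\rho),\ \{d_k(\rho'):\rho'\text{ a proper suffix of }\rho\},\ F_{k+1}(\rho)\big).$$

*Lemma 11:* The suffixes of a track have at most $(n+1)(k+1)$ distinct $k$-descriptors.

*Proof:* Let $\rho_i$ be the suffix of length $i$. Call $i$ a *$k$-change* if $i=1$ or $d_k(\rho_i)\ne d_k(\rho_{i-1})$. Each flag changes its truth value at most once as $i$ grows. Let $C$ consist of 1 and the indices where some flag changes, so that $|C|\le n+1$.

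We show that every $k$-change lies in $C+\{0,\dots,k\}$. This is clear for $k=0$. Suppose that $i\notin C+\{0,\dots,k+1\}$. By induction, neither $i$ nor $i-1$ is a $k$-change. Hence $i\ge3$ and $d_k(\rho_i)=d_k(\rho_{i-1})=d_k(\rho_{i-2})$. Since also $i\notin C$, all three components of $d_{k+1}(\rho_i)$ and $d_{k+1}(\rho_{i-1})$ agree. ∎

Every descriptor nested in $d_k(\rho)$ belongs to a suffix of $\rho$. If equal components are shared, $d_k(\rho)$ with $k\le n$ is thus an acyclic graph with $O(n^3)$ nodes.

*Theorem 4:* Under homogeneity, model checking over finite Kripke structures is PSPACE-complete for separated formulas and for $D\overline B$.

*Proof:* (Membership) For $f$ as above, we define two mutually recursive procedures. Given $d=d_k(\rho)$, the call $\mathtt{Step}_k(d,v)$ returns $d_k(\rho v)$ for a successor $v$ of $\mathrm{lst}(\rho)$. The call $\mathtt{Check}_k(\psi,d)$ decides whether a subformula $\psi$ of rank at most $k$ holds on $\rho$. Descriptors of points are computed directly.

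$\mathtt{Step}_k$ drops the flag $\pi$ and keeps a letter iff it labels $v$. If $k=0$, it also records $v$. If $k>0$ and $d=(d',S,F)$, it does the following.

- It applies $\mathtt{Step}_{k-1}$ to $d'$ and to each member of $S$, and adds $d_{k-1}(v)$ to the new set.
- It sets a flag $\langle D\rangle\psi$ iff the flag is in $F$ or $\mathtt{Check}_{k-1}(\psi,e)$ succeeds for some $e\in S$.

The second rule is correct because $\langle D\rangle\psi$ holds on $\rho v$ iff $\langle D\rangle\psi\vee\langle E\rangle\psi$ holds on $\rho$.

$\mathtt{Check}_k$ reads flags from $d$ and treats Boolean connectives recursively. For $\langle E\rangle\psi$, it calls $\mathtt{Check}_{k-1}(\psi,e)$ for each $e\in S$. For $\langle\overline B\rangle\psi$, it uses Savitch's method to search for a descriptor $e$ that is reachable from $d$ by at least one application of $\mathtt{Step}_k$ and for which $\mathtt{Check}_k(\psi,e)$ succeeds.

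All procedures work on well-formed descriptors within the size bound above and discard larger results. This is harmless, since all descriptors reachable from the descriptor of a track belong to tracks. Assign to $\mathtt{Step}_k$ the pair $(k,0)$, and to $\mathtt{Check}_k(\psi,\cdot)$ the pair of $k$ and the number of subformulas of $\psi$. Every recursive call decreases this pair lexicographically. Correctness follows by induction, and the recursion depth is $O(n^2)$. Each call uses polynomial local space.

Now consider a separated formula. We process its subformulas $\pi\wedge\varphi$, with $\varphi$ forward or backward, from the inside out. When $\varphi$ is reached, it is in $DE\overline B$ or in $DB\overline E$. We evaluate it at every point, label the states where it holds with a fresh letter $q$, and replace $\pi\wedge\varphi$ by the equivalent $\pi\wedge q$. What remains is a Boolean combination of $DE\overline B$ and $DB\overline E$ formulas. We use $n$-descriptors for the conjunction of the former, and mirrored ones for the conjunction of the latter.

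To find a counterexample, guess an initial track $v_1\cdots v_\ell$ state by state, and maintain the descriptor of $v_1\cdots v_i$. At the same time, guess the mirrored descriptor $b_i$ of $v_i\cdots v_\ell$. Verify that $b_i$ results from $b_{i+1}$ and $v_i$ by the mirrored $\mathtt{Step}$, and that $b_\ell$ describes the point $v_\ell$. By backward induction, all guesses of a successful run are correct. The last descriptor and the stored $b_1$ determine the truth of the formula. This takes nondeterministic polynomial space, so the problem is in PSPACE.

(Hardness) We adapt the reductions of [17]. Given a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\phi$, take an initial state followed by $n$ layers of two states. Consecutive layers are fully connected, and the last layer has self-loops. Every state carries all variables, except that one state of layer $i$ lacks $x_i$. Put $\xi_{n+1}=\phi$, and let $\xi_i$ be $\langle\overline B\rangle(len_{i+1}\wedge\xi_{i+1})$ if $Q_i=\exists$, and $[\overline B](len_{i+1}\to\xi_{i+1})$ otherwise. The $i$-th extension chooses the value of $x_i$. Hence the structure models the $D\overline B$ formula $len_1\to\xi_1$ iff the given formula is true. ∎

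Since $BE$ is EXPSPACE-hard, no translation as in Theorem 2 can run in polynomial time.

Theorem 2 and the upper bound of Theorem 4 also hold under the strict semantics of [17], with $\pi$ read as "two states". Indeed, strict tracks are the tracks of the structure whose states are the transitions of $\mathcal K$, each labelled by the letters common to its ends. There $B,E,D,\overline B,\overline E$ keep their meaning, the strict $\langle A\rangle\psi$ becomes $\langle A\rangle(len_2\wedge\langle A\rangle\psi)$, and $\langle\overline A\rangle$ is symmetric.

## VII. THE MINIMAL COMPLETE FRAGMENTS

We first exhibit one bisimulation-invariant property that three large fragments miss. Call a state formula *weak* if, in each subformula $\exists(\Phi,L)$, the language $L$ is a Boolean combination of star-free left ideals, and in each subformula $\exists^-(\Phi,L)$ it is a Boolean combination of star-free right ideals.

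*Lemma 12:* Every class definable in $ADE$, $A\overline AB\overline B\,\overline E$, or $A\overline AE\overline B\,\overline E$ is defined by a weak formula evaluated at the initial state.

*Proof:* For $ADE$, all languages produced by Lemma 6 are Boolean combinations of star-free left ideals, and (4) applies.

For the other two fragments, we note first that the existential "next" and "until" operators are weak. For $\Delta,\Delta'\subseteq\Sigma$, their languages are
$$\Sigma\Delta'=\Sigma^+\Delta'\setminus\Sigma^*\Sigma^3,\qquad\Delta^*\Delta'=\Sigma^*\Delta'\setminus\Sigma^*(\Sigma\setminus\Delta)\Sigma^+.$$
Their mirror images are weak as well.

Call $L\subseteq\Sigma^+$ *ordered* if there is a deterministic automaton, whose only cycles are self-loops, such that membership of $wa$ in $L$ depends only on $a$ and the state reached on $w$. Such an $L$ is a finite union of languages $\Delta_1^*a_1\cdots\Delta_r^*a_r$. Hence $\exists$ and $\exists^-$, applied to $L$ or to its reversal, are expressible by nesting the operators above.

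For $A\overline AB\overline B\,\overline E$, we repeat the induction of Lemma 6 with ordered languages only, both in $L$ and inside $\Phi$. Letters and tests on the first or last state give ordered languages. Products of automata handle Boolean connectives. This also covers $\langle A\rangle$ and $\langle\overline A\rangle$. For $\langle B\rangle$, add a sink that is entered once a prefix in $L$ has been read.

For the remaining modalities, let $L_q$ be the language obtained by starting the automaton in state $q$, and let $W_q$ be the set of nonempty words leading to $q$. The languages $L_q$, $\Sigma L_q$, and $W_q\Sigma$ are ordered.

- $\langle\overline B\rangle\psi$ holds on $\rho$ iff $\mathrm{lst}(\rho)$ satisfies $\exists(\Phi,\Sigma L_q)$, where $q$ is the state reached on $\Phi(\rho)$.
- $\langle\overline E\rangle\psi$ holds on $\rho$ iff, for some $q$, $\mathrm{fst}(\rho)$ satisfies $\exists^-(\Phi,W_q\Sigma)$ and $\Phi(\rho)\in L_q$.

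Both conditions are ordered, and (4) gives the claim. The fragment $A\overline AE\overline B\,\overline E$ is treated in the same way with reversals of ordered languages. ∎

Give colour $a$ to the states labelled by $p$, and colour $b$ to the others. Let $\zeta$ say that some track starting here has its word in $(aabb)^*a$ and ends in a state labelled by $q$. This condition is star-free, so $\zeta$ is a future formula.

*Lemma 13:* No weak formula agrees with $\zeta$ at the initial state of every finite Kripke structure.

*Proof:* For $N\ge1$, let $\mathcal K_N$ have the states $(i,\ell)$ with *index* $i\in\mathbb Z_4$ and *level* $0\le\ell\le N$. There is a transition from $(i,\ell)$ to $(j,\ell')$ iff $i+j\ne0$ and $|\ell-\ell'|\le1$. Indices 0 and 1 have colour $a$, and indices 2 and 3 have colour $b$. The letter $q$ labels only $(1,0)$.

The only index that cannot follow $i$ is $-i$, which is the other index with the colour of $i+1$. Call the periodic sequence of the colours of $i,i+1,i+2,\dots$ the *rigid word* of $i$. Let $u$ be a word starting with the colour of $i$.

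- If $u$ is a prefix of the rigid word of $i$, the only sequence of indices from $i$ that spells $u$ is $i,i+1,\dots$
- Otherwise, $u$ can be spelled from $i$ so as to end at either index of its last colour. Indeed, both indices are available at the first deviation, and this persists because each index has only one forbidden predecessor.

The rigid words of 0 and 1 are $(aabb)^\omega$ and $(abba)^\omega$. Hence $\zeta$ is false at $(0,N)$ and true at $(1,N)$. Either state can be taken as initial, so the following claim suffices.

*Claim:* For every weak $\theta$ there is a threshold $t$ such that, in each $\mathcal K_N$, any two states of the same colour and of level at least $t$ agree on $\theta$.

We use induction on $\theta$. Letters and Boolean connectives are immediate. The transition relation is symmetric, so $\exists^-$ reduces to $\exists$ by reversing the language. Consider $\exists(\Phi,L)$, and let $t_0$ be a threshold for all of $\Phi$. Take a morphism into a finite monoid $M$ that recognizes all the left ideals from which $L$ is built. Choose $e\ge1$ with $m^e=m^{2e}$ for all $m\in M$, and put $t=t_0+|M|+2$.

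Let $(i,\ell)$ and $(i',\ell')$ have the same colour and level at least $t$. Let $\rho$ start at $(i,\ell)$, with $\Phi(\rho)\in L$. Write $\rho=\rho_1\rho_2$, where $\rho_1$ is the longest prefix that stays at levels at least $t_0$, and let $u$ be the word of $\rho_1$. At these levels colours determine letters of $2^\Phi$, and we read words of colours accordingly.

If $\rho_2$ is empty, spell $u$ from $(i',\ell')$ at constant level. Otherwise $\rho_1$ ends at some $(j,t_0)$, and $|u|\ge|M|+3$. By pumping an inner factor, we may assume $|u|>N+4e$, without changing the first letter, the last letter, or the image of $u$ in $M$.

If $u$ is not a prefix of the rigid word of $i'$, put $u'=u$. Otherwise let $y$ consist of the first four letters of $u$. Then $u$ starts with $y^e$, so $y^eu$ and $u$ have the same image in $M$. Deleting one or three initial letters of $y^eu$ gives a prefix $u'$ of the rigid word of the other index with the colour of $i'$. This $u'$ deviates from the rigid word of $i'$ at its second letter. Moreover, $u$ is a suffix of $u'$, which is a suffix of $y^eu$. So each of our left ideals contains $u'\Phi(\rho_2)$ iff it contains $u\Phi(\rho_2)$.

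In both cases $u'\Phi(\rho_2)\in L$, and $u'$ can be spelled from $i'$ to $j$. Since $|u'|>N$, the levels can descend from $\ell'$ to $t_0$ and stay there. Appending $\rho_2$ gives a witness for $\exists(\Phi,L)$ at $(i',\ell')$. ∎

The hardness result of [7] for $ABD$ concerns satisfiability over words. We need its counterpart for Kripke structures.

*Lemma 14:* Model checking for $ABD$ is EXPSPACE-hard.

*Proof:* We reduce from the EXPSPACE-complete problem of tiling a corridor of width $2^n$ and arbitrary finite height, with prescribed first and last tiles [10].

A cell with tile $t$ in column $j$ is encoded by $n$ symbols. The $i$-th symbol records $i$, $t$, the $i$-th most significant bit $b$ of $j$, and the corresponding bit $b'$ of $j+1\bmod2^n$. The last symbol of a cell is *marked* iff $j=2^n-1$.

A structure of polynomial size generates sequences of such cells between an initial state and a sink labelled $end$. It checks the format of each cell, the tile and column of the first and last cells, and the horizontal constraint after each unmarked cell. The contents of the symbols serve as proposition letters. Put
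$$first(\eta)=\langle B\rangle^=(len_1\wedge\eta),\qquad last(\eta)=\langle A\rangle(len_1\wedge\eta).$$

The formula $\varphi_1=last(end)\wedge\neg\langle D\rangle end$ selects the initial tracks whose interior is a generated sequence. Let $\varphi_2$ say, under $[D]$, that on every track of length $n+1$ the bit $b'$ of the first symbol equals the bit $b$ of the last. Then consecutive cells have consecutive columns.

For the vertical constraint, let $(i,b)$ denote the symbols with index $i$ and bit $b$. Put $\nu_0=last(marked)$ and
$$\nu_i=\langle B\rangle\nu_{i-1}\wedge\bigvee_{b\in\{0,1\}}\Big(last(i,b)\wedge\langle B\rangle\big(len_i\wedge last(i,b)\big)\Big).$$
Consider a track that starts at the first symbol of a cell in column $j$. By induction on $i\ge1$, its shortest prefix satisfying $\nu_i$ ends at the $i$-th symbol of a cell in the next row. The column of that cell consists of the first $i$ bits of $j$ followed by zeros. Hence $\nu_n\wedge\neg\langle B\rangle\nu_n$ holds exactly when the track ends with the cell of the next row in column $j$.

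Let $\varphi_3$ say, under $[D]$, that the first and last tiles of every such track are vertically compatible. All three formulas have polynomial length. A tiling exists iff the structure does not model $\neg(\varphi_1\wedge\varphi_2\wedge\varphi_3)$. ∎

*Theorem 5:* Under homogeneity, a fragment with modalities among $A,B,\overline B,D,E$ is complete iff it contains $D\overline B$, $ABD$, $ABE$, or $B\overline BE$. Model checking is PSPACE-complete for the first of these and EXPSPACE-hard for the other three. The fragments $A\overline AB\overline B\,\overline E$ and $A\overline AE\overline B\,\overline E$ are not complete.

*Proof:* The fragment $D\overline B$ is complete by Theorem 3. So is $ABD$, by the same proof with the second form in Lemma 9(a). Since $\langle D\rangle\psi$ is equivalent to $\langle B\rangle\langle E\rangle\psi$, the fragments $ABE$ and $B\overline BE$ are complete too. The complexity claims follow from Theorem 4, Lemma 14, and the hardness of $BE$ [3].

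By Theorem 3, the class defined by $\zeta$ is HS-definable and closed under bisimilarity. By Lemmas 12 and 13, it is not definable in $ADE$, $A\overline AB\overline B\,\overline E$, or $A\overline AE\overline B\,\overline E$. The fragment $BDE$ is not complete either. Its classes are closed under deletions of transitions that preserve left-totality, so it cannot say that $w_0$ has a successor labelled by $p$.

A complete fragment over the five modalities is therefore contained in none of $ADE$, $AE\overline B$, $AB\overline B$, $BDE$. Thus it meets each of the sets
$$\{B,\overline B\},\qquad\{B,D\},\qquad\{D,E\},\qquad\{A,\overline B\}.$$
If it lacks $B$, it contains $D\overline B$. If it has $B$, it contains $ABD$, $ABE$, $B\overline BE$, or $D\overline B$. ∎

## VIII. CONCLUSIONS

Under homogeneity, the expressive power of HS over finite Kripke structures is available at the model checking complexity of LTL. Separated formulas express every HS formula, and sub-intervals together with right extensions suffice for the bisimulation-invariant properties. Nesting prefix and suffix modalities raises the complexity, but it adds no expressible property.

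We have not determined the size of the shortest separated equivalent of an HS formula. We have also not extended the classification of Theorem 5 to arbitrary sets of the twelve HS modalities. Finally, our proofs leave open whether one can decide if a given HS property is definable in the weaker fragments of [17].
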